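# Pure Adaptive Search for Almost Every Lipschitz Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search solves a Lipschitz program in $n$ variables to accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ expected iterations. Each iteration requires a uniform point from the improving region, and in the worst case any implementation needs on the order of $\varepsilon^{-n}$ function evaluations. We show that this worst case is exceptional. Fix the dimension and a convex feasible region. For almost every Lipschitz objective, in the sense of prevalence, a simple method that is given a Lipschitz bound reproduces pure adaptive search exactly and uses at most $(\ln(1/\varepsilon))^{n/2+1+o(1)}$ evaluations in expectation. We also show that no algorithm based on function evaluations achieves an exponent smaller than $n/2+1$ for almost every Lipschitz objective.

Key Words: Random search, global optimization, Lipschitz functions, prevalence, smoothed analysis.

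## 1 Introduction

This paper determines, up to lower order factors, the cost of solving a typical Lipschitz program in a fixed dimension. Zabinsky and Smith [15] proved that pure adaptive search reaches accuracy $\varepsilon$ in an expected number of iterations proportional to $n\ln(1/\varepsilon)$, exponentially fewer than pure random search. They left open how its iterations could be carried out. They cannot be cheap on every program, since Lipschitz optimization requires on the order of $\varepsilon^{-n}$ evaluations in the worst case [13]. We show that for almost every Lipschitz objective they can be carried out exactly, with an expected total of at most $(\ln(1/\varepsilon))^{n/2+1+o(1)}$ evaluations. We then show that the exponent $n/2+1$ is the best possible for any algorithm that learns about the objective by evaluating it. "Almost every" is meant in the sense of prevalence [9]. The upper bound is also a smoothed complexity bound in the spirit of [14]: it holds after an arbitrary Lipschitz objective receives a random perturbation of arbitrarily small Lipschitz norm.

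The algorithm is a version, using cubes, of the pure localisation search of Baritompa et al. [4]; see also [10]. Methods of this kind were known to converge quickly when the set of near-optimal points is assumed to be small [4,10,12]. The cost of optimizing a given function with an error certificate is described by an integral [2,8]. A polylogarithmic bound is also known for a Brownian path [7]. To our knowledge, no such bound was known for a generic Lipschitz function.

Both of our bounds come from one phenomenon. A Lipschitz function can have independent fluctuations of slope about $L^{-1/2}$ at each of $L$ scales around the minimizer, and essentially no more. This is related to the quantitative differentiation theorem of Dorronsoro [6]. The upper bound adapts the isolation arguments of discrete optimization [5,11] to many scales. The lower bound uses a gradient martingale of the kind that appears in the study of the Parisi equation [1].

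The constants in our bounds grow rapidly with $n$. The results therefore realize the dependence on accuracy in [15], up to a power, but not the linear dependence on dimension. The lower bound shows that the latter cannot be attained in evaluations, even for almost every program.

## 2 Pure Adaptive Search by Localisation

Consider the program

$$(P)\qquad \min_{x\in S} f(x),$$

where $S\subseteq[0,1]^n$ is compact and convex with nonempty interior, and $f$ has Lipschitz constant at most $k$ in the Euclidean norm $\|\cdot\|$. Write

$$y_*=\min_S f,\qquad S(y)=\{x\in S: f(x)\le y\},\qquad p(y)=\frac{\operatorname{vol}S(y)}{\operatorname{vol}S}.$$

The letters $C$ and $c$ denote positive constants that depend only on $n$ and $S$ and may change from line to line. We put $\ell=\ln(1/\varepsilon)$ and assume $\ell\ge2$.

An *algorithm* chooses each evaluation point as a measurable function of a random seed and the values seen so far. We let $N(\varepsilon)$ be the number of evaluations up to and including the first with value at most $y_*+\varepsilon$.

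Let $\mathrm{Lip}(S)$ be the space of Lipschitz functions on $S$. The norm of a function is its maximum absolute value plus its Lipschitz constant.

**Definition** [9] A property holds for *almost every* Lipschitz function if it holds on a Borel set $\mathcal P\subseteq \mathrm{Lip}(S)$ of the following kind. There is a random function $g$, with values in a compact subset of $\mathrm{Lip}(S)$, such that

$$P(f+g\in\mathcal P)=1\qquad\text{for every } f\in \mathrm{Lip}(S).$$

In a finite-dimensional space, this condition says that the complement of $\mathcal P$ has Lebesgue measure zero.

Pure adaptive search (PAS) draws its first point uniformly from $S$. It draws each later point uniformly from $S(W)$, where $W$ is the value of the previous point. We implement it by maintaining a list of dyadic cubes that cover $S(W)$.

**Cube Localisation Search (CLS)**

*Step 0.* Set $W=\infty$, and let the list consist of $[0,1]^n$.

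*Step 1.* Draw $X$ uniformly from the part of $S$ covered by the list. Let $Q$ be the listed cube containing $X$. Evaluate $f(X)$. If $f(X)\le W$, accept $X$ and set $W=f(X)$.

*Step 2.* Remove $Q$ from the list. If $f(X)\le W+k\operatorname{diam}Q$, *split* $Q$ by adding its $2^n$ subcubes of half the side to the list. Return to Step 1.

Drawing $X$ requires no evaluations of $f$. When $S=[0,1]^n$, it amounts to choosing a listed cube with probability proportional to its volume and then a uniform point in that cube.

**Lemma 2.1** *The sequence of points accepted by CLS has the same distribution as the sequence generated by PAS.*

**Proof:** A cube is removed without being split only if $f>W$ throughout its intersection with $S$. Hence the list always covers $S(W)$. Whatever the history, the next draw is accepted with probability at least $p(W)$, which is positive almost surely. Given that it is accepted, it is uniform on $S(W)$. ∎

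## 3 A Comparison with the Cone Bound

If $x_*$ is a minimizer and $0\le\theta\le1$, then $x_*+\theta(S-x_*)$ lies in $S(y_*+\theta k\sqrt n)$. This gives the cone bound of [15, Lemma 5.2] in the form

$$p(y_*+t)\ge\left(\frac{t}{k\sqrt n}\right)^n\qquad\text{for }0\le t\le k\sqrt n.\tag{1}$$

The cost of CLS is controlled by how far (1) is from equality, summed over all scales. Define

$$I_f(\varepsilon)=n\int_\varepsilon^\infty \frac{p(y_*+t)}{t^{n+1}}\,dt=\frac1{\operatorname{vol}S}\int_S\frac{dx}{\max(f(x)-y_*,\varepsilon)^n}.$$

Up to constants this is the integral of [2,8]. The next theorem is the counterpart for CLS of the upper bounds in those papers.

**Theorem 3.1** *For CLS, $E\,N(\varepsilon)\le C\,(1+k^nI_f(\varepsilon))$.*

**Proof:** Consider only the steps after which $W-y_*>\varepsilon$. Each step removes a cube, so $N(\varepsilon)$ is at most $1$ plus $2^n$ times the number of splits in these steps. Put $t_i=2^{-i}k\sqrt n$. We count the splits in two groups, using the value of $W$ in Step 2.

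Suppose first that $k\operatorname{diam}Q\ge W-y_*$, and let $Q$ have side $2^{-i}$. Then $t_i>\varepsilon$ and $f(X)\le y_*+2t_i$. The set $X+2^{-i}(S-X)$ lies in $S(y_*+3t_i)$. It also lies in the cube concentric with $Q$ with three times the side. These enlarged cubes cover almost every point at most $3^n$ times. Hence there are at most $3^n2^{in}p(y_*+3t_i)$ such splits for each $i$.

In any other split, $f(X)-y_*\le2(W-y_*)$. Leave aside the first step. Then, before the draw, $W-y_*$ lies in $(t_{i+1},t_i]$ for some $i\ge0$ with $t_i>\varepsilon$, and $X\in S(y_*+2t_i)$. While $W-y_*$ is in this interval, the list covers $S(y_*+t_{i+1})$. So a draw that lands in $S(y_*+2t_i)$ brings $W-y_*$ down to $t_{i+1}$ or less with conditional probability at least $p(y_*+t_{i+1})/p(y_*+2t_i)$. By (1), the expected number of such draws is at most $2^{(i+1)n}p(y_*+2t_i)$.

Adding the two counts gives

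$$E\,N(\varepsilon)\le C+Ck^n\sum_{i:\,t_i>\varepsilon}\frac{p(y_*+3t_i)}{t_i^n}.$$

The $i$th term of the sum is at most $C\int_{3t_i}^{6t_i}p(y_*+t)\,t^{-n-1}dt$, and these intervals do not overlap. ∎

The integral $I_f(\varepsilon)$ equals $\varepsilon^{-n}$ for a constant function. It has order $\varepsilon^{-n/2}$ for a positive definite quadratic with an interior minimum. Adding a small random linear term is therefore not enough to make it polylogarithmic, and we need a perturbation that acts at every scale.

## 4 The Distribution of Near-Optimal Points

In this section $f$ is any continuous function on $S$. Fix an integer $K\ge4$ with

$$e^{3-K}(K+2)^n\le\tfrac12,$$

and put $\rho_j=K^{-j}$. Fix a smooth function $\phi:\mathbf R^n\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^n$ and vanishes outside $(-1,1)^n$.

Given $a>0$ and an integer $L\ge2$, define the *layers*

$$g_j(x)=-a\rho_j\sum_{z\in\mathbf Z^n}\xi_{j,z}\,\phi(x/\rho_j-U_j-z),\qquad j=0,\dots,L.$$

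Here the $U_j$ are uniform on $[0,1)^n$, the $\xi_{j,z}$ have density proportional to $e^{-\xi}$ on $[0,K-1]$, and all these variables are independent. The distribution of each layer is invariant under translations, and

$$|g_j|\le Ca\rho_j,\qquad\|\nabla g_j\|\le Ca,\qquad\|\nabla^2g_j\|\le Ca/\rho_j.\tag{2}$$

Let $\hat g=\sum_j g_j$ and $F=f+\hat g$. Let $\hat x$ be the lexicographically first minimizer of $F$ on $S$. Call $x\in S$ *$t$-optimal* if $F(x)\le F(\hat x)+t$. The *cells* of layer $j$ are the cubes $\rho_j(U_j+z+[-\frac12,\frac12]^n)$. Let $M_j$ be the number of these cells that contain an $a\rho_j$-optimal point.

**Lemma 4.1** *For every continuous $f$:*

*(a) $E\,M_j\le C$ for $0\le j\le L$.*

*(b) For $1\le j\le L$ and $t>0$, the set of $t$-optimal points has diameter greater than $2\sqrt n\rho_j$ with probability at most $Ct/(a\rho_j)$.*

**Proof:** See Appendix. ∎

The Lipschitz constant of $\hat g$ can be of order $aL$, because the slopes of the layers line up at some points. The next lemma shows that at the minimizer they add up nearly as independent variables would, whatever $f$ may be.

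**Lemma 4.2** *Let $Y_j=\nabla g_j(\hat x)$ and $Y^*=\max_{m\le L}\|Y_0+\dots+Y_m\|$. Then*

$$E\,(Y^*)^2\le Ca^2L(\ln L)^2.$$

**Proof:** Condition on all layers other than $g_j$, and let

$$\mu(v)=\min_{x\in S}\,[F(x)-g_j(x)+g_j(x+v)].$$

By translation invariance, the conditional expectation of $\mu(v)$ does not depend on $v$. Taking $x=\hat x$ gives

$$\mu(v)\le\mu(0)+v\cdot Y_j+Ca\|v\|^2/\rho_j.$$

Take conditional expectations and let $v\to0$ in each direction. We obtain

$$E(Y_j\mid g_i,\ i\ne j)=0.\tag{3}$$

Now let $i<j$, and let $x'$ be the lexicographically first minimizer of $F-g_j$. It does not depend on $g_j$, so (3) gives $E[\nabla g_i(x')\cdot Y_j]=0$. By (2),

$$|E(Y_i\cdot Y_j)|\le Ca^2\,E\min(1,\|\hat x-x'\|/\rho_i).$$

Both $\hat x$ and $x'$ are $Ca\rho_j$-optimal. Applying Lemma 4.1(b) to layer $h=\lceil(i+j)/2\rceil$ gives

$$|E(Y_i\cdot Y_j)|\le Ca^2(\rho_h/\rho_i+\rho_j/\rho_h)\le Ca^2K^{-(j-i)/2}.$$

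Hence $E\|\sum_{j\in J}Y_j\|^2\le Ca^2|J|$ for every interval $J$ of indices.

Each interval $\{0,\dots,m\}$ is a disjoint union of at most $C\ln L$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$(Y^*)^2\le C\ln L\sum_{J}\Big\|\sum_{j\in J}Y_j\Big\|^2,$$

where $J$ runs over the dyadic subintervals of $\{0,\dots,L\}$. Their lengths total at most $CL\ln L$, and the lemma follows. ∎

We can now take $a$ close to $L^{-1/2}$ and fill in the steep parts of $\hat g$. Filling raises the function, but with high probability it does not raise it at $\hat x$. It then creates no new near-optimal points.

**Theorem 4.3** *Let $L\ge2$ be an integer and let $0<\delta<1$. There is a random function $g$, with values in a compact subset of $\mathrm{Lip}(S)$ and norm at most $2$, with the following property. For every continuous $f$ and every $0<\eta\le1$, with probability at least $1-\delta$,*

$$I_{f+\eta g}(e^{-L})\le C\,\frac L\delta\left(\frac{\sqrt L\,\ln L}{\eta\sqrt\delta}\right)^n.$$

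**Proof:** Take $a=c\sqrt\delta/(\sqrt L\ln L)$ with $c$ small, and define

$$\bar g(x)=\sup_{y\in\mathbf R^n}\,[\hat g(y)-\|x-y\|].$$

This function is $1$-Lipschitz, and $-1\le\hat g\le\bar g\le0$. Let $g$ be the convolution of $\bar g$ with a fixed smooth probability density supported in the ball of radius $a\rho_L/4$ about the origin. Then $g$ has norm at most $2$, and $|g-\bar g|\le a\rho_L/4$. Its second derivatives have a deterministic bound, so by the Arzelà–Ascoli theorem it ranges in a compact subset of $\mathrm{Lip}(S)$.

Apply Lemmas 4.1 and 4.2 to $F=f/\eta+\hat g$. For $y\ne\hat x$ put $r=\|y-\hat x\|$. Use Taylor's theorem for the layers with $\rho_j\ge r$, and the first bound in (2) for the others. This gives

$$\hat g(y)-\hat g(\hat x)\le Y^*r+Ca\sum_{\rho_j\ge r}\frac{r^2}{\rho_j}+Ca\sum_{\rho_j<r}\rho_j\le(Y^*+Ca)\,r.$$

By the two lemmas and Markov's inequality, with probability at least $1-\delta$ we have both

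$$Y^*+Ca\le1\qquad\text{and}\qquad\sum_jM_j\le CL/\delta.$$

Assume that both hold. Then $\bar g(\hat x)=\hat g(\hat x)$, and therefore

$$f/\eta+g\ge F-a\rho_L/4,\qquad\min_S\,(f/\eta+g)\le F(\hat x)+a\rho_L/4.$$

Put $\alpha=\eta a/2$. By these inequalities, a point at which $f+\eta g$ is within $\alpha\rho_j$ of its minimum is $a\rho_j$-optimal for $F$. Such points thus occupy volume at most $M_j\rho_j^n$. Split the integral defining $I$ at the points $\alpha\rho_j$. Since $\alpha\rho_{L+1}\le e^{-L}$,

$$I_{f+\eta g}(e^{-L})\le\alpha^{-n}+\sum_{j=0}^L\frac{M_j\rho_j^n}{\operatorname{vol}S}\,(\alpha\rho_{j+1})^{-n}\le C\alpha^{-n}L/\delta.\quad∎$$

## 5 Performance Bounds

Adding independent perturbations for $L=2,4,8,\dots$ gives a single perturbation that serves for all accuracies.

**Theorem 5.1** *Let $0<\eta,\delta<1$. There is a random function $g$, with values in a compact subset of $\mathrm{Lip}(S)$ and norm at most $\eta$, with the following property. Let $f$ be any function with Lipschitz constant $k_f$, and run CLS on $f+g$ with $k\ge k_f+\eta$. With probability at least $1-\delta$ over $g$, simultaneously for all $\varepsilon\le e^{-2}$,*

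$$E(N(\varepsilon)\mid g)\le C\,\delta^{-n/2-1}\,(k/\eta)^n\,\ell^{\,n/2+1}(\ln\ell)^{4n+2}.$$

*Moreover, for almost every Lipschitz function, CLS with any valid Lipschitz bound satisfies*

$$E\,N(\varepsilon)=O\big(\ell^{\,n/2+1}(\ln\ell)^{4n+2}\big)\qquad\text{as }\varepsilon\to0.$$

**Proof:** For $b=1,2,\dots$ let $g^{(b)}$ be independent functions given by Theorem 4.3, with $L=2^b$ and failure probability $\delta/(2b^2)$. Put

$$g=\sum_{b\ge1}\frac{\eta}{4b^2}\,g^{(b)}.$$

The terms range in compact sets, and their norms have deterministic bounds that sum to less than $\eta$. Hence $g$ ranges in a compact set and has norm at most $\eta$.

For each $b$, condition on the other terms and absorb them into $f$. Theorem 4.3 shows that

$$I_{f+g}(e^{-2^b})\le C\,\delta^{-n/2-1}\eta^{-n}\,2^{b(n/2+1)}\,b^{4n+2}\tag{4}$$

except with probability $\delta/(2b^2)$. So (4) holds for all $b$ with probability at least $1-\delta$. Given $\varepsilon$, choose $b$ with $2^{b-1}<\ell\le2^b$ and apply Theorem 3.1. This proves the first statement.

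By the Borel–Cantelli lemma, (4) holds almost surely for all large $b$. Thus $f+g$ lies almost surely in the set

$$\mathcal P=\{F: I_F(\varepsilon)=O(\ell^{\,n/2+1}(\ln\ell)^{4n+2})\}.$$

This is a Borel set, because $I_F(\varepsilon)$ is continuous in $F$ and monotone in $\varepsilon$. Theorem 3.1 gives the second statement on $\mathcal P$. ∎

A different perturbation or a different algorithm cannot improve the exponent. There is one random objective that remains hard under every perturbation with Lipschitz constant at most $1$, even when the algorithm is told the perturbation.

**Theorem 5.2** *Let $0<\delta<1$. There are a random function $f$ with Lipschitz constant at most $10\sqrt n$ and a number $\varepsilon_0>0$ with the following property. For every $1$-Lipschitz function $g$, every $\varepsilon\le\varepsilon_0$, and every algorithm applied to $f+g$,*

$$P\left(N(\varepsilon)\ge\frac{c\,\ell^{\,n/2+1}}{(\ln\ell)^{3n/2+2}}\right)\ge1-\delta.$$

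*The algorithm may depend on $g$, on $\varepsilon$, and on the distribution of $f$.*

**Proof:** See Appendix. ∎

The function $f$ is a hierarchy of pits within pits. At stage $i$, about $i^{n/2}$ pits compete to be the deepest, and an algorithm must inspect many of them. A perturbation can single out a winner only by changing its own slope by about $i^{-1/2}$ or more. Along the winning branch, the slope of $g$ is nearly a bounded martingale, so the squares of these changes have a bounded expected sum. Most stages therefore remain hard.

The two theorems combine to give the main result.

**Corollary 5.3** *Fix $n$ and $S$, and allow algorithms to be given an upper bound on the Lipschitz constant. If $\gamma>n/2+1$, then CLS satisfies $E\,N(\varepsilon)=O(\ell^\gamma)$ for almost every Lipschitz function and every valid bound. If $\gamma<n/2+1$, then no algorithm does.*

**Proof:** The first statement follows from Theorem 5.1. For the second, suppose that some algorithm has the stated property, and let $g$ be the random function in the definition of "almost every." By compactness, its Lipschitz constant is at most some fixed $\eta>0$. Take $f$ from Theorem 5.2 with $\delta=1/2$, independent of $g$. Run the algorithm on $\eta f+g$ with the bound $(10\sqrt n+1)\eta$.

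Choose $\gamma'$ with $\gamma<\gamma'<n/2+1$. For every $f$ and almost every $g$, Markov's inequality gives

$$P(N(\varepsilon)\ge\ell^{\gamma'}\mid f,g)\to0\qquad\text{as }\varepsilon\to0.$$

By dominated convergence, the unconditional probability also tends to zero. But Theorem 5.2, applied to $f+g/\eta$ for each $g$, shows that this probability is at least $1/2$ for all small $\varepsilon$. ∎

Two further consequences follow from the bound on $I_f$. First, $p(y_*+\varepsilon)\le\varepsilon^nI_f(\varepsilon)$, so the cone bound (1) is sharp to within a polylogarithmic factor for almost every Lipschitz program. Second, the deterministic algorithm of [2] finds and certifies an $\varepsilon$-optimal point at a cost bounded by the same integral. It therefore obeys the same generic upper bound.

These results make no promise about a particular objective, which may be exceptional. Nor does perturbing an objective help to minimize the original one beyond the size of the perturbation. They show that the programs on which pure adaptive search costs a power of $1/\varepsilon$ to implement form a negligible subset of the class studied in [15].

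## Appendix

**Lemma 4.1** *For every continuous $f$: (a) $E\,M_j\le C$ for $0\le j\le L$. (b) For $1\le j\le L$ and $t>0$, the set of $t$-optimal points has diameter greater than $2\sqrt n\rho_j$ with probability at most $Ct/(a\rho_j)$.*

**Proof:** Condition throughout on $U_0,\dots,U_L$. Since $S\subseteq[0,1]^n$, we have $M_0\le3^n$.

Fix $j\ge1$. Write $\xi_z=\xi_{j,z}$. Let $Q_z$ be the corresponding cell, and let $Q_z^+$ be the concentric open cube with twice the side. Increasing $\xi_z$ by $\Delta$ lowers $F$ by exactly $a\rho_j\Delta$ on $Q_z$, by at most this amount on $Q_z^+$, and not at all elsewhere.

Let $A_z$ be the event that $Q_z$ contains an $a\rho_j$-optimal point. Let $A'_z$ be the event that, for every value of $\xi_z$ in $[0,K-1]$, the cell $Q_z$ would contain a $Ka\rho_j$-optimal point. Then $A_z\subseteq A_z'$, and $A_z'$ is independent of $\xi_z$. We have $K\rho_j=\rho_{j-1}$, and a cell of layer $j-1$ meets at most $(K+2)^n$ cells of layer $j$. Hence

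$$\sum_zP(A_z')\le(K+2)^n\,E\,M_{j-1}.\tag{5}$$

Suppose that $A_z$ holds and $\xi_z\le K-3$. If we increase $\xi_z$ by $2$, some point of $Q_z$ falls below the old minimum, so every new minimizer lies in $Q_z^+$. This shift divides the density of $\xi_z$ by $e^2$. Also $P(\xi_z>K-3)\le e^{3-K}$. Therefore

$$P(A_z)\le e^2P(\hat x\in Q_z^+)+e^{3-K}P(A_z').$$

A point lies in at most $2^n$ of the cubes $Q_z^+$. Summing over $z$ and using (5) and the choice of $K$, we get

$$E\,M_j\le e^22^n+\tfrac12E\,M_{j-1}.$$

This proves (a).

For (b), we may assume $t\le a\rho_j$. Suppose that the $t$-optimal set has diameter greater than $2\sqrt n\rho_j$. Then for some $z$ it meets both $Q_z$ and the complement of $Q_z^+$. For this $z$ the event $A_z'$ holds, and

$$\Big|\min_{S\cap Q_z}F-\min_{S\setminus Q_z^+}F\Big|\le t.$$

Given the other variables, the first minimum is affine in $\xi_z$ with slope $-a\rho_j$, and the second is constant. So $\xi_z$ is confined to an interval of length $2t/(a\rho_j)$. The density of $\xi_z$ is at most $2$. The probability in (b) is thus at most

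$$\frac{4t}{a\rho_j}\sum_zP(A_z'),$$

and (5) and (a) complete the proof. ∎

**Theorem 5.2** *Let $0<\delta<1$. There are a random $10\sqrt n$-Lipschitz function $f$ and a number $\varepsilon_0>0$ such that, for every $1$-Lipschitz $g$, every $\varepsilon\le\varepsilon_0$, and every algorithm applied to $f+g$, with probability at least $1-\delta$,*

$$N(\varepsilon)\ge c\,\ell^{\,n/2+1}/(\ln\ell)^{3n/2+2}.$$

**Proof:** The notation of this proof is independent of Section 4. For vectors, $|\cdot|$ denotes the $\ell_1$ norm. Extend $g$ to a $1$-Lipschitz function on $\mathbf R^n$. It is also $1$-Lipschitz for $|\cdot|$.

*The random objective.* For $i\ge i_0$ put

$$m_i=\lceil\sqrt i\,\rceil,\qquad T_i=(i!)^{-5},\qquad s_i=m_iT_i,\qquad\Lambda_i=2m_i^2T_i,$$

$$R_i=i^2\Lambda_i,\qquad r_i=8nR_i,\qquad b_i=(n+2)\ln i.$$

Note that $r_{i+1}\le Ci^{-2}T_i$. We take $i_0$ large, depending only on $n$, $S$ and $\delta$. In particular, $r_{i+1}\le T_i\le r_i/6$.

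Divide the cube $\mathcal Q_i=[-\Lambda_i,\Lambda_i)^n$ into $(4m_i^2)^n$ cells of side $T_i$. On this cube define

$$\beta_i(u)=\frac{T_i\|u\|^2}{2s_i^2}.$$

This function is $2$-Lipschitz for $|\cdot|$ on $\mathcal Q_i$, and is at most $n\Lambda_i$.

Form a tree whose root has depth $i_0$, and in which a node of depth $i$ has one child for each cell of $\mathcal Q_i$. Each node $w$ has a position $x_w$. The position of the root is a fixed interior point of $S$. The *data* of a node $w$ of depth $i$ consist of:

- a shift $\zeta_w$, uniform on $[-R_i,R_i]^n$;
- an offset $O_w$, uniform on $[0,T_i)^n$;
- a standard exponential variable $Z_v$ for each child $v$.

All these variables are independent. For a child $v$, let $u_v$ be the point of $O_w+T_i\mathbf Z^n$ in the cell of $v$. Set

$$x_v=x_w+\zeta_w+u_v,\qquad d_v=4r_i-\beta_i(u_v)-T_i[\ln Z_v],$$

where the bracket denotes truncation to $[-b_i,b_i]$. Then

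$$|x_v-x_w|\le r_i/4,\qquad3r_i\le d_v\le5r_i.$$

Let $B_w=\{x:|x-x_w|\le r_i\}$ and $h_w(x)=10\max(|x-x_w|-r_i,0)$. The ball of a child lies in the ball of its parent, and for large $i_0$ all the balls lie in $S$. Define

$$D_w=\max\Big\{0,\ \max_{v\text{ child of }w}\,(d_v+D_v-h_v)\Big\}.\tag{6}$$

More precisely, $D_w$ is the increasing limit of the functions obtained by setting $D=0$ at a finite depth. By induction:

- $0\le D_w\le6r_i$.
- $D_w=0$ outside $B_w$. Indeed, there $D_v=0$ and $h_v\ge10(3r_i/4-r_{i+1})>5r_i$ for every child $v$.
- $D_w$ and $D_w-h_w$ are $10$-Lipschitz for $|\cdot|$. For the latter, note that $h_w$ vanishes inside $B_w$ and $D_w$ vanishes outside it.

We take $f=h_{\rm root}-D_{\rm root}$. Its Euclidean Lipschitz constant is at most $10\sqrt n$, and its distribution does not depend on $g$.

*The winning branch.* Let $g_i(x)$ be the average of $g$ over $x+[-R_i,R_i]^n$. Then $g_i$ is continuously differentiable, $\|\nabla g_i\|\le1$, and $|g_i-g|\le r_i$. Let $w_{i_0}$ be the root, and let $w_{i+1}$ be the child of $w_i$ with the least *score*

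$$g_{i+1}(x_v)+\beta_i(u_v)+T_i\ln Z_v.$$

Equivalently, $w_{i+1}$ minimizes $Z_v/\pi_v$, where $\pi$ is the probability vector

$$\pi_v\propto\exp\big(-(g_{i+1}(x_v)+\beta_i(u_v))/T_i\big).$$

Given the positions of the children, the variables $Z_v/\pi_v$ are independent exponentials whose rates sum to $1$. So the winner is $v$ with probability $\pi_v$, and the winning value is a standard exponential. Given the winner and its value, the second smallest value exceeds it by an exponential of rate at most $1$. It follows that the two best scores differ by less than $\theta T_i$ with probability at most $1-e^{-\theta}\le\theta$.

Let $\mathcal E$ be the event that, for every $i$, no truncation occurs among the children of $w_i$ and their two best scores differ by at least $10r_{i+1}$. For large $i_0$,

$$P(\mathcal E^c)\le\sum_{i\ge i_0}\Big(2(4m_i^2)^ne^{-b_i}+10r_{i+1}/T_i\Big)\le C\sum_{i\ge i_0}i^{-2}\le\delta/2.$$

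We claim that on $\mathcal E$,

$$(f+g)(x)\ge\min_S\,(f+g)+r_i\qquad\text{for all }x\in S\setminus B_{w_i}.\tag{7}$$

To prove this, put $F_w=g+h_w-D_w$ and $F_w^*=\min_SF_w$. Thus $F_{\rm root}=f+g$, and by (6),

$$F_w=h_w+\min\Big\{g,\ \min_v\,(F_v-d_v)\Big\}.\tag{8}$$

For a node $w$ of depth $j$ and any child $v$, we have

$$g+h_w\ge g(x_w)-r_j,\qquad F_w^*\le g(x_v)-d_v\le g(x_w)-2r_j.\tag{9}$$

In particular $F_w\ge F_w^*+r_j$ outside $B_w$, so the minimum of $F_w$ is attained in $B_w$. Evaluating (8) at a minimizer of $F_v$ now gives $F_w^*\le F_v^*-d_v$.

Fix $x\in S\setminus B_{w_i}$. We show that $F_{w_j}(x)\ge F_{w_j}^*+r_i$ by downward induction on $j\le i$. The case $j=i$ has just been noted. Let $j<i$, and write $w=w_j$ and $w'=w_{j+1}$. We check each term of the minimum in (8).

- The term $g(x)+h_w(x)$ is at least $F_w^*+r_j$, by (9).
- The term of $w'$ is at least $F_{w'}^*-d_{w'}+r_i\ge F_w^*+r_i$, by the induction hypothesis.
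- For any other child $v$, we have $F_v\ge g(x_v)-7r_{j+1}$. The gap between the scores gives $g(x_v)-d_v\ge g(x_{w'})-d_{w'}+8r_{j+1}$. By (9), the term of $v$ is at least $F_w^*+r_{j+1}$.

This proves (7).

*The slope along the branch.* The remaining estimates are not conditioned on $\mathcal E$. Let $\mathcal G_i$ be generated by the algorithm's seed, the node $w_i$, and the data of all nodes other than $w_i$ and its descendants. The node $w_i$ is determined by the data of its ancestors. So, given $\mathcal G_i$, the omitted data have their original independent distributions.

Put $V_i=\nabla g_i(x_{w_i})$, and define

$$\Psi(y)=-T_i\,E\ln\sum_v\exp\big(-(g_{i+1}(y+u_v)+\beta_i(u_v))/T_i\big),$$

where the expectation is over the offset. Differentiation shows that

$$E(V_{i+1}\mid\mathcal G_i,\zeta_{w_i})=\nabla\Psi(x_{w_i}+\zeta_{w_i}).$$

Also $V_i$ is the average of $\nabla g$ over the cube $x_{w_i}+[-R_i,R_i]^n$. Hence $E(V_{i+1}\mid\mathcal G_i)-V_i$ is the average of $\nabla(\Psi-g)$ over this cube.

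Since $|g_{i+1}(y+u_v)-g(y)|\le C\Lambda_i$, the function $\Psi-g$ stays within $C\Lambda_i$ of a constant. Integrating each partial derivative along its own coordinate gives

$$\|E(V_{i+1}\mid\mathcal G_i)-V_i\|\le C\Lambda_i/R_i=Ci^{-2}.$$

Put $\Delta_i=E\|V_{i+1}-V_i\|^2$. Since $\|V_i\|\le1$, we obtain

$$\Delta_i\le E\|V_{i+1}\|^2-E\|V_i\|^2+Ci^{-2},$$

and therefore

$$\sum_{i\ge i_0}\Delta_i\le C.\tag{10}$$

*A small change of slope leaves many competitors.* Condition on $\mathcal G_i$ and on $y=x_{w_i}+\zeta_{w_i}$. Let $\lambda$ and $\lambda_0$ be the probability measures on $\mathcal Q_i$ with densities proportional to

$$\exp\big(-(g_{i+1}(y+u)+\beta_i(u))/T_i\big)\quad\text{and}\quad\exp\big(-(V_i\cdot u+\beta_i(u))/T_i\big),$$

respectively. The first exponent varies by at most $3n$ within a cell. This has two consequences. For every offset, $\pi_v$ is at most $C$ times the $\lambda$-measure of the cell of $v$. And after averaging over the offset, the density of $u_{w_{i+1}}$ is at least $c$ times the density of $\lambda$.

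The measure $\lambda_0$ is the Gaussian with mean $-\frac12\Lambda_iV_i$ and covariance $s_i^2$ times the identity, conditioned on $\mathcal Q_i$. Since $\frac12\Lambda_i\ge s_i$, the conditioning event has probability at least $c$. So the density of $\lambda_0$ is at most $Cs_i^{-n}$.

A Gaussian conditioned on a convex set satisfies the same logarithmic Sobolev inequality as the Gaussian itself, by the Bakry–Émery criterion [3]. That is, the relative entropy $H=\int\ln(d\lambda/d\lambda_0)\,d\lambda$ satisfies

$$H\le\frac{s_i^2}2\int\Big\|\nabla\ln\frac{d\lambda}{d\lambda_0}\Big\|^2d\lambda=\frac{m_i^2}2\int\|\nabla g_{i+1}(y+u)-V_i\|^2\,d\lambda(u).$$

By the comparison of densities above,

$$E\,H\le Ci\Delta_i.\tag{11}$$

Let $q_i=\lfloor m_i^n/(\ln i)^{n+1}\rfloor$. Let $A$ be a union of at most $q_i(2b_i+1)^n$ cells. Then $\lambda_0(A)\le C/\ln i$. The standard entropy inequality $\lambda(A)\ln(1/\lambda_0(A))\le H+\ln2$ now gives, for every offset,

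$$\sum_{v:\,u_v\in A}\pi_v\le\frac{C(1+H)}{\ln\ln i}.\tag{12}$$

*An evaluation reveals few children.* Given $x$, let $\bar x$ be its coordinatewise projection onto the closure of $y+\mathcal Q_i$. For every child $v$ of $w_i$,

$$|x-x_v|=|x-\bar x|+|\bar x-x_v|.$$

Choose a child $v_0$ with $|\bar x-x_{v_0}|\le nT_i$. Let $v$ be another child, and put $\sigma=|\bar x-x_v|$. At the point $x$, the term of $v$ in (6) minus the term of $v_0$ is at most

$$2b_iT_i+2(\sigma+nT_i)+6r_{i+1}-10(\sigma-nT_i-r_{i+1}).$$

For large $i_0$, this is negative whenever $\sigma>b_iT_i$. Say that $x$ *inspects* $v$ if $|\bar x-x_v|\le b_iT_i$. Then $x$ inspects at most $(2b_i+1)^n$ children, and only their terms matter in $D_{w_i}(x)$. If $x\in B_v$, then $x$ inspects $v$.

*Most stages are slow.* Let $\tau_i$ be the index of the first evaluation in $B_{w_i}$, or $\infty$ if there is none. The balls are nested, so $\tau_i\le\tau_{i+1}$. Since $D_{w_i}$ vanishes outside $B_{w_i}$, the run of the algorithm up to and including its choice of the $\tau_i$th point is determined by $\mathcal G_i$. Call stage $i$ *fast* if $\tau_i<\infty$ and $\tau_{i+1}<\tau_i+q_i$.

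Condition on $\mathcal G_i$, on the shift and offset of $w_i$, and on the data of all proper descendants of $w_i$. Only the variables $Z_v$ for the children of $w_i$ remain random. Follow the $q_i$ evaluations starting at $\tau_i$, and reveal $Z_v$ when $v$ is first inspected. The revealed variables determine the values observed. Hence each newly revealed $Z_v$ is a standard exponential, given the past.

If the stage is fast, the winner is inspected. For any $t>0$, one of two things must then happen. Either $\min_vZ_v/\pi_v>t$, which has probability $e^{-t}$, or some inspected child has $Z_v\le t\pi_v$. The latter has probability at most $t$ times the expected sum of $\pi_v$ over the inspected children, and this sum is bounded by (12). Take $t=\sqrt{\ln\ln i}$, remove the conditioning, and use (11). We obtain

$$P(\text{stage }i\text{ is fast})\le\frac{C(1+i\Delta_i)}{\sqrt{\ln\ln i}}.$$

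By (10), the expected number of fast stages with $J\le i<2J$ is at most $CJ/\sqrt{\ln\ln J}$. For large $J$, Markov's inequality shows that with probability at least $1-\delta/2$, at most half of these stages are fast. In that case

$$\tau_{2J}\ge\frac J2\min_{J\le i<2J}q_i\ge\frac{cJ^{n/2+1}}{(\ln J)^{n+1}}.$$

How large $J$ must be does not depend on $g$ or on the algorithm.

Finally, given a small $\varepsilon$, let $J$ be the largest integer with $r_{2J}>\varepsilon$. Since $\ln(1/r_i)$ is of order $i\ln i$, this $J$ is of order $\ell/\ln\ell$. On $\mathcal E$, inequality (7) gives $N(\varepsilon)\ge\tau_{2J}$. Therefore, with probability at least $1-\delta$,

$$N(\varepsilon)\ge\frac{c\,\ell^{\,n/2+1}}{(\ln\ell)^{3n/2+2}}.\quad∎$$
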